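# On Equivalence of Annotated Schema Mappings in Open and Closed Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Forssell, Kharlamov and Thorstensen introduced the semantics OCWA\* for instances with open and closed nulls, and showed that implication and equivalence of such instances are NP-complete. In data exchange these instances are produced by schema mappings. We ask when two mappings produce equivalent instances on *every* source. Our rules have unions of conjunctive queries with inequalities as bodies, their heads may contain constants, and there are no target constraints. We show that equivalence of mappings is NEXPTIME-complete, although implication is undecidable. Both lower bounds hold for conjunctive rules with a single closed variable in total. The upper bound rests on an inclusion–exclusion principle for OCWA\*-equivalence, which holds even though disjoint union is not cancellative. The principle implies that inequivalent mappings differ on a source of polynomial size. For conjunctive rules under the two semantics that OCWA\* subsumes, Closed Powerset and that of Libkin and Sirangelo, equivalence is only NP-complete. As a by-product, we bound polynomially the size of counterexamples to the equivalence of conjunctive queries under combined set and bag semantics, on set-valued databases, with comparisons and keys allowed.

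## 1 Introduction

**Annotated Mappings.** A schema mapping turns a source instance into a target instance with nulls. Libkin and Sirangelo [17] let the designer annotate the mapping, so that some nulls are closed and stand for one value, while others are open and may stand for many. Forssell, Kharlamov and Thorstensen [11] gave annotated instances a more expressive semantics, OCWA\*, based on homomorphic covers. It subsumes both the semantics of [17], written OCWA$^{LS}$, and the Closed Powerset semantics PCWA [12].

**Problems for Mappings.** The problems studied in [11] concern individual instances. Annotations, however, are written before any source is known. A designer who rewrites a rule, or opens a closed variable, needs the change to be harmless on all sources. This leads to three questions.

- **Implication:** is the output of one mapping always semantically contained in that of another?
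- **Equivalence:** are the two outputs always semantically equivalent?
- **Minimality:** can a given closed variable be opened without affecting the semantics of any output?

**What Is Known.** Equivalence of mappings has been studied extensively in the open world, starting with [9]. When all nulls are closed, instances are equivalent only if they are isomorphic, and the question becomes one about object-creating queries [14]. For a single rule with one occurrence of a function symbol it is NP-complete [1].

Closed nulls can count, so bag semantics is also relevant. Undecidability of bag containment for unions of conjunctive queries [15] gives undecidability of implication when there are many closed variables. For equivalence under combined set and bag semantics [6], Cohen [7] recently proved counterexample bounds that are exponential in a width parameter, under restrictions on keys and comparisons. She asks whether these restrictions can be lifted and whether a polynomial bound holds. We know of no earlier treatment of equivalence for mappings that mix open and closed nulls.

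**Our Approach.** For instances, equivalence is decided by testing two implications. For mappings this fails, because a single closed variable already makes implication undecidable. Counting closed nulls does not work directly either, since nulls created by different firings can jointly make each other redundant. We show that this cooperation can simulate any satisfiability problem. We then show how to factor it out, after which counting becomes possible.

Our contributions are:

- Undecidability of implication with one closed variable (Theorem 1).
- NP-hardness of minimizing the annotation of the output of a fixed mapping (Theorem 2).
- An inclusion–exclusion principle for OCWA\*-equivalence (Theorem 3).
- Polynomial counterexamples to equivalence (Theorem 4), and answers to the above questions of Cohen for keys and comparisons (Corollary 1).
- NEXPTIME-completeness of equivalence and of redundancy of a closed variable (Theorem 5).
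- NP-completeness of equivalence for conjunctive mappings under PCWA and OCWA$^{LS}$ (Theorems 1 and 6).

Section 2 fixes notation and Section 3 treats implication. Section 4 shows how closed nulls cooperate. Section 5 proves the inclusion–exclusion principle, and Section 6 applies it to mappings. Section 7 treats OCWA$^{LS}$.

## 2 Preliminaries

### 2.1 Annotated Instances

An *instance* is a finite set of atoms over constants and nulls. It is *complete* if it has no nulls. Homomorphisms fix constants. In an *annotated* instance each null is open or closed; this is the normal form of [11].

A *valuation* of $A$ in an instance $J$ is the restriction of a homomorphism $A\to J$ to the closed nulls. For a valuation $v$, let $\mathrm{cov}(v)\subseteq J$ be the union of the images of all homomorphisms extending $v$. The OCWA\* semantics is
$$[\![A]\!]=\{I \text{ complete} \mid \mathrm{cov}(v)=I \text{ for some valuation } v \text{ of } A \text{ in } I\}.$$
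PCWA is the case without closed nulls. We write $A\le B$ for $[\![A]\!]\subseteq[\![B]\!]$, and $A\equiv B$ for equality.

The *sum* $A+B$ is the union after renaming nulls apart. Its valuations are pairs of valuations, and $[\![A+B]\!]=\{I\cup I'\mid I\in[\![A]\!],\ I'\in[\![B]\!]\}$. Hence $\equiv$ is compatible with sums.

The *opening* $A[Y]$ keeps closed only those closed nulls that lie in $Y$. We put $A^\circ=A[\emptyset]$. The set $[\![A^\circ]\!]$ is the closure of $[\![A]\!]$ under unions, so $A+A^\circ\equiv A^\circ$.

The instance $A^n$ consists of $n$ copies of $A$ that share the closed nulls and have disjoint open nulls. It comes with injections $\pi_j:A\to A^n$ and a folding map $\nabla:A^n\to A$. We identify $A$ with its first copy.

**Proposition 1** ([11, Theorem 3 and Proposition 6]).

1. *$A\le B$ if and only if there is a homomorphism $f:B\to A$ such that the homomorphisms $B\to A^2$ agreeing with $f$ on the closed nulls jointly cover $A^2$. This can be decided in NP.*
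2. *$A\equiv A^\circ$ if and only if $A$ is equivalent to some instance without closed nulls.*

### 2.2 Annotated Mappings

A *rule* $\rho$ has the form $q(\mathbf x)\to\psi(\mathbf x)$, where $\mathbf x$ is a list of distinct variables.

- The *body* $q$ is a constant-free union of conjunctive queries with inequalities over the source schema. In each disjunct, every variable, including those of $\mathbf x$, occurs in a relational atom.
- The *head* $\psi$ is a set of target atoms over $\mathbf x$, constants, and existential variables. Each existential variable is open or closed.

A *mapping* $M$ is a finite set of rules. A *trigger* on a complete source $S$ is a pair $(\rho,\mathbf a)$ with $\mathbf a\in q(S)$. Its *block* is $\psi(\mathbf a)$, with fresh nulls for the existential variables. The output $M(S)$ is the sum of all blocks. We write $M\le N$, or $M\equiv N$, if the corresponding relation holds between $M(S)$ and $N(S)$ for all $S$. The mapping $M^\circ$ is $M$ with all variables opened.

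A mapping is *conjunctive* if its bodies have no unions or inequalities. It is *plain* if they also have no quantifiers. Plain rules are ordinary source-to-target dependencies, fired once per match. Quantifiers allow other policies, such as firing once per exported tuple. A rule without existential variables or inequalities can always be replaced by plain rules.

For a conjunctive rule $\rho$, let $S_\rho$ be its body with the variables regarded as fresh constants, and let $\psi_\rho$ be the block of $(\rho,\mathbf x)$. Every trigger $(\rho,\mathbf a)$ on $S$ is witnessed by an atom-preserving map $g:S_\rho\to S$ with $g(\mathbf x)=\mathbf a$. For any conjunctive $M$, this map extends to an atom-preserving map $M(S_\rho)\to M(S)$. The extension fixes the constants in heads and sends the block of $(\rho',\mathbf c)$ onto that of $(\rho',g(\mathbf c))$. We call this *transport along $g$*.

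## 3 OCWA\*: Implication of Mappings

**Theorem 1.**

1. *For conjunctive $M$ and $N$, where $N$ has no closed variable, deciding $M\le N$ is NP-complete. So is equivalence of conjunctive mappings under PCWA.*
2. *It is undecidable whether $M\le N$ for plain mappings, even if $M$ has no existential variable and $N$ has exactly one, which is closed.*

*Proof.* (1) Suppose $B$ has no closed nulls. Then $A\le B$ holds exactly when $B$ maps to $A$ and every atom of $A$ is in the image of some homomorphism $B\to A$. So the following conditions are necessary for $M\le N$:

- for each rule $\rho$ of $N$, the block $\psi_\rho$ maps to $M(S_\rho)$;
- for each rule $\rho$ of $M$, each atom of $\psi_\rho$ is in the image of a homomorphism from a block of $N(S_\rho)$ to $M(S_\rho)$.

By transport they are also sufficient. They involve polynomially many blocks, which can be guessed along with their witnesses. For hardness, compare $q\to R(\mathbf x)$ with $q'\to R(\mathbf x)$. This expresses equivalence of conjunctive queries, which is NP-hard [4].

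(2) Finite implication of tuple-generating dependencies is undecidable [13]. Let $\alpha_j(\mathbf x)\to\exists\mathbf y\,\eta_j$, for $0\le j\le m$, be such dependencies. We ask whether those with $j\ge1$ finitely imply the one with $j=0$.

Take fresh relations $V,Q,I_1,\dots,I_m$. Pad $\mathbf x$ to a common list, add $V(x)$ to each $\alpha_j$ for all $x\in\mathbf x$, and add $V(y)$ to each $\eta_j$ for all $y\in\mathbf y$. With $\mathbf z=(i,\mathbf x)$ and $j,l\ge 1$, put
$$\alpha(\mathbf z)=\bigvee_j \big(V(i)\wedge I_j(i)\wedge\alpha_j\big),\qquad \beta(\mathbf z)=\bigvee_j \big(V(i)\wedge I_j(i)\wedge\alpha_j\wedge\exists\mathbf y\,\eta_j\big),$$
$$\gamma=\exists\mathbf x\,(Q(\mathbf x)\wedge\alpha_0)\wedge\bigwedge_j\exists i\,(V(i)\wedge I_j(i)),$$
$$\gamma'=\exists\mathbf x\mathbf y\,(Q(\mathbf x)\wedge\eta_0)\vee\bigvee_{j\ne l}\exists i\,(I_j(i)\wedge I_l(i)).$$
The implication fails exactly when some source $S$ satisfies
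$$\gamma,\qquad \neg\gamma',\qquad \alpha(S)\subseteq\beta(S).\tag{1}$$
Indeed, the restriction of such an $S$ to $V$ is a counterexample, and any counterexample can be expanded to such an $S$.

Write $V(\mathbf z)$ for $\bigwedge_{z\in\mathbf z}V(z)$. Both mappings contain the rules
$$V(\mathbf z)\to D(\mathbf z,2)\wedge G(0)\wedge G(2),\qquad \alpha(\mathbf z)\to D(\mathbf z,1),\qquad \gamma\wedge\gamma'\to G(1).$$
In addition, $M$ contains $\beta(\mathbf z)\to D(\mathbf z,0)$ and $\gamma\to G(1)$. The mapping $N$ contains $V(\mathbf z)\to D(\mathbf z,W)\wedge G(W)$, with $W$ closed. All these rules can be made plain.

The instance $M(S)$ is complete. Thus $M(S)\le N(S)$ says that each tuple over $V$ can choose a value of $W$ so that the resulting atoms lie in $M(S)$ and include all those not produced by the common rules.

Every tuple may choose $2$, except that the tuples in $\beta(S)$ must choose $0$. The only other atom that can be missing is $G(1)$, and it is missing exactly when $\gamma\wedge\neg\gamma'$ holds. It can then be supplied exactly when $\alpha(S)\setminus\beta(S)\neq\emptyset$. So $M(S)\not\le N(S)$ if and only if (1) holds. ∎

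## 4 Issues with Redundancy in OCWA\*

A *clause system* consists of variables, a finite set $T$ of at least two constants, and clauses. Each clause is a non-empty disjunction of literals $i=c$, where $i$ is a variable and $c\in T$. Literals may be repeated.

Give each clause $\delta$ a *label* $U_\delta(y)$. This is an atom $U(y,\mathbf d)$ with constants $\mathbf d$, where different clauses have different pairs $(U,\mathbf d)$. Let $E$ be a further, ternary, relation.

For each variable $i$ we define an instance $B_i$, whose only closed null is $W_i$. It contains an atom $E(z_1,z_2,z_3)$ on three open nulls. For each occurrence of a literal $i=c$ in a clause $\delta$, it has two more open nulls $y,u$ and the atoms
$$U_\delta(y),\quad E(y,c,W_i),\quad E(y,d,d)\ \ (d\in T),$$
$$U_\delta(u),\quad E(u,d,d')\ \ (d,d'\in T).$$

**Lemma 1.** *Let $A=\sum_iB_i$. Then $A\equiv A^\circ$ if and only if the clause system is satisfiable.*

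*Proof.* Let $s$ be a solution and let $I\in[\![A^\circ]\!]$. Take any homomorphism $A\to I$. Modify it by sending each $W_i$ to $s(i)$, and each $y$ to the image of its partner $u$. The result is a homomorphism $h$, so $s$ is a valuation.

Every $E$-atom of $I$ is covered by changing $h$ on $z_1,z_2,z_3$. Any other atom has the form $U_\delta(e)$. It lies in an image of $A$, so $I$ contains $E(e,d,d)$ for all $d\in T$. Choose a true literal of $\delta$, and change $h$ by sending its null $y$ to $e$. This covers $U_\delta(e)$. Hence $I\in[\![A]\!]$.

Conversely, suppose $A\equiv A^\circ$. Take a sum of more copies of $A$ than there are variables, and replace its nulls by fresh constants. The result $I$ lies in $[\![A^\circ]\!]$, so $I=\mathrm{cov}(v)$ for a valuation $v$ of $A$. In some copy, none of the fresh constants is a value of $v$.

Given $\delta$, let $e$ be the constant that replaces one of the nulls $y$ for $\delta$ in that copy. Some homomorphism extending $v$ covers $U_\delta(e)$. It cannot send a null $u$ to $e$, because $E(e,d,d')\notin I$ for distinct $d,d'\in T$. So it sends to $e$ the null $y$ of some literal $i=c$ of $\delta$. Then $E(e,c,v(W_i))\in I$, and the choice of the copy forces $v(W_i)=c$. Thus $v$ satisfies every clause. Its values outside $T$ can be reset arbitrarily. ∎

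**Example 1.** Let $A$ come from the two clauses $i=0$ and $i=1$. Then $A+A$ comes from the clauses $i=0\vee j=0$ and $i=1\vee j=1$. Therefore
$$A+A\equiv A+A^\circ\equiv A^\circ+A^\circ,\qquad\text{but}\qquad A\not\equiv A^\circ.$$
One can neither cancel a summand nor divide by two.

For a fixed set of source-to-target dependencies, the core of the output can be computed in polynomial time [10], and even by first-order rules over an ordered domain [3]. Annotations behave differently.

**Theorem 2.** *There is a plain mapping $M$, with one rule and one closed variable, for which deciding $M(S)\equiv M^\circ(S)$ on input $S$ is NP-complete. Hence it is NP-hard to compute an instance equivalent to $M(S)$ with the fewest closed nulls.*

*Proof.* Satisfiability is NP-complete when each variable occurs at most three times [20]. After removing pure literals and flipping signs, each variable occurs once negatively and once or twice positively.

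Let the source atom $O(i,d_1,d_2,d_3)$ say that $i$ is positive in the clauses $d_1,d_2$, possibly equal, and negative in $d_3$. The rule has this atom as body. Its head is the corresponding $B_i$, with $T=\{0,1\}$ and labels $U(y,d)$. Now apply Lemma 1 and Proposition 1. ∎

## 5 Inclusion–Exclusion in OCWA\*

Let $(A_i)_{i\in\Omega}$ and $(B_i)_{i\in\Omega}$ be arbitrary finite families of annotated instances. For $\Lambda\subseteq\Omega$ write $A_\Lambda=\sum_{i\in\Lambda}A_i$, and similarly $B_\Lambda$. Call $\Lambda$ *balanced* if $A_\Lambda\equiv B_\Lambda$. Despite Example 1, subtraction and division are sound when the conclusion concerns the whole family.

**Theorem 3.** *If the indicator vector of $\Omega$ is a real linear combination of indicator vectors of balanced sets, then $\Omega$ is balanced.*

We first set aside the atoms that both $A_\Omega$ and $B_\Omega$ can cover at no cost. Modulo these atoms, redundancy in a balanced sum can be removed one summand at a time. We then count valuations.

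### 5.1 Relative Implication

Let $H$ be a sum of fresh copies of all the $A_i$ and $B_i$. A *host* is an instance to which $H$ maps. We extend maps such as $\nabla$ and $\pi_2$ by the identity on $H$.

For a set $\Psi$ of pairs $(D,k)$, where $k$ is an atom of the instance $D$, put
$$\Psi(J)=\{h(k)\mid (D,k)\in\Psi,\ h:D\to J\}.$$
Every homomorphism $J\to J'$ sends $\Psi(J)$ into $\Psi(J')$. We say that $C$ *absorbs* $\Psi$ if, for every valuation $v$ of $C$ in a host $J$, there is a valuation $v'$ with $\mathrm{cov}(v')\supseteq\mathrm{cov}(v)\cup\Psi(J)$.

Let $\Phi$ consist of all pairs $(D,k)$ that are absorbed by both $A_\Omega$ and $B_\Omega$, where $D$ is some $A_i$ or $B_i$ with its annotation ignored. This set is finite, so $A_\Omega$ and $B_\Omega$ absorb all of $\Phi$. For a valuation $v$ in $J$, put $\mathrm{cov}^+(v)=\mathrm{cov}(v)\cup\Phi(J)$.

**Definition 1.** We write $C\sqsubseteq C'$ if, for every valuation $v$ of $C$ in a host, there is a valuation $w$ of $C'$ in that host with $\mathrm{cov}^+(v)\subseteq\mathrm{cov}^+(w)$. We write $C\sim C'$ if this holds in both directions.

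The relation $\sqsubseteq$ is a preorder compatible with sums, and always $C\sqsubseteq C[Y]$.

**Definition 2.** A *simulation* from $C'$ to $C$ is a homomorphism $f:C'\to C+H$ with the following property. For every atom $k\in C\setminus\Phi(C+H)$, some homomorphism $h:C'\to C^2+H$ agrees with $f$ on the closed nulls and has $\pi_2(k)$ in its image.

**Lemma 2.** *$C\sqsubseteq C'$ if and only if there is a simulation from $C'$ to $C$. In particular, $C\le C'$ implies $C\sqsubseteq C'$.*

*Proof.* Let $f$ be a simulation. Let $u:C\to J$ extend a valuation $v$, and let $u_H:H\to J$. Define $w$ by restricting $\langle u,u_H\rangle\circ f$ to the closed nulls. An atom of $\mathrm{cov}(v)$ has the form $u'(k)$, with $u'$ extending $v$. If $k\in\Phi(C+H)$, then $u'(k)\in\Phi(J)$. Otherwise take $h$ as in Definition 2. Then $\langle u,u',u_H\rangle\circ h$ extends $w$ and covers $u'(k)$.

Conversely, apply $C\sqsubseteq C'$ to the identity valuation in the host $C^p+H$, where $p$ exceeds the number of closed nulls of $C'$. The resulting valuation $w$ avoids the open nulls of some copy $j$. Let $f$ be any homomorphism extending $w$, followed by $\nabla$. If $k\notin\Phi(C+H)$, then $\pi_j(k)\notin\Phi(C^p+H)$, so an extension of $w$ covers $\pi_j(k)$. To obtain $h$, follow this extension by the map that sends copy $j$ to the second copy and all others to the first.

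The last claim follows from Proposition 1. ∎

### 5.2 Opening Closed Nulls

The next lemma is a relative form of the rigidity of annotation-minimal instances [11, Theorem 10]. We prove it directly.

**Lemma 3.** *Let $C$ and $C'$ have disjoint nulls. Let $f$ be a simulation from $C'$ to $C$, and $f'$ one from $C$ to $C'$. Let $\theta$ be the partial map on the closed nulls of $C$ and $C'$ given by $f'$ and $f$, defined wherever the value is again a closed null. Let $Y$ be the set of closed nulls of $C$ that lie on cycles of $\theta$. Then there is a simulation from $C$ to $C[Y]$ that fixes $Y$ pointwise.*

*Proof.* Let $s\ge1$ bound the total number of nulls in $C$ and $C'$. Choose an even $n\ge(s+1)^2$ divisible by all cycle lengths of $\theta$. Put $C_j=C$ for even $j$ and $C_j=C'$ for odd $j$. Let $f_j:C_{j+1}+H\to C_j+H$ be $f$ or $f'$, as appropriate. Then $e=f_0\circ\dots\circ f_{n-1}$ fixes $Y$. We show that $e$ is the required simulation.

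Let $k_0\in C\setminus\Phi(C+H)$. Given $k_j\in C_j\setminus\Phi(C_j+H)$, choose $h_j:C_{j+1}\to C_j^2+H$ as in Definition 2, and an atom $k_{j+1}$ with $h_j(k_{j+1})=\pi_2(k_j)$. Since $\nabla h_j$ sends $k_{j+1}$ to $k_j$, we have $k_{j+1}\notin\Phi(C_{j+1}+H)$, and the construction continues. Put
$$g_j=\langle f_j,h_j,\mathrm{id}_H\rangle:C_{j+1}^2+H\to C_j^2+H,$$
$$G_j=g_j\circ\dots\circ g_{n-1}\circ\pi_2:C\to C_j^2+H,$$
with $G_n=\pi_2$. Thus $G_j(k_n)=\pi_2(k_j)$.

Call the open nulls of a second copy *far*. On terms that are not far, $g_j$ acts as $f_j$, and its values are not far. So the sets $L_j=\{x\mid G_j(x)\text{ is far}\}$ satisfy $L_0\subseteq\dots\subseteq L_n$. By the choice of $n$, they equal one set $L$ on an interval of indices $j,\dots,j+s$. Let $K$ consist of $k_n$ and all atoms of $C$ that contain a null from $L$.

*Claim: if $x\notin L$ occurs in an atom of $K$, then $G_0(x)$ is a constant or lies in $Y$.*

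For $j\le l\le j+s$, the map $G_l$ sends that atom into the second copy, and $G_l(x)$ is not far. Hence $G_l(x)$ is a constant or a closed null. If one of these values is a constant, so is $G_0(x)$. Otherwise they are $s+1$ successive points of a trajectory of $\theta$, and two of them coincide. Then $G_j(x)$ lies on a cycle, and so does $G_0(x)$. This proves the claim.

Now let $\pi_2$ denote the second injection into $C[Y]^2+H$, and define
$$h(x)=\begin{cases}\pi_2\nabla G_0(x)&\text{if }x\in L,\\ \nabla G_0(x)&\text{otherwise.}\end{cases}$$
By the claim, $h$ agrees with $\pi_2\nabla G_0$ on the atoms of $K$. On all other atoms it agrees with $\nabla G_0$. So $h$ is a homomorphism $C\to C[Y]^2+H$, and $h(k_n)=\pi_2(k_0)$. The closed nulls of $C$ are not in $L$, and on them $h$ agrees with $e$. ∎

For each $i$, choose an opening $A_i^*\sim A_i$ with as few closed nulls as possible. Choose $B_i^*$ in the same way. These choices are made once, independently of any balanced set.

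**Lemma 4.** *If $\Lambda$ is balanced and $J$ is a host, there is a bijection between the valuations of $A^*_\Lambda$ and of $B^*_\Lambda$ in $J$ that preserves $\mathrm{cov}^+$.*

*Proof.* Put $C=A^*_\Lambda$ and $C'=B^*_\Lambda$. Then $C\sim A_\Lambda\sim B_\Lambda\sim C'$. Take simulations in both directions, and let $\theta$, $Y$ and $e$ be as in Lemma 3. By Lemma 2, $C[Y]\sim C$. We show that $Y$ contains every closed null of $C$.

Fix $i\in\Lambda$ and an atom $k\in A_i^*\setminus\Phi(A_i^*+H)$. Let $r:C+H\to A_i^*+H$ fix $A_i^*$ and $H$, and send the other summands into $H$. The existence of $r$ shows that $k\notin\Phi(C+H)$. So some $h:C\to C[Y]^2+H$ agrees with $e$ on the closed nulls and sends an atom $k'$ of some summand $A_j^*$ to $\pi_2(k)$.

Suppose that $j\ne i$. Let $v$ be a valuation of $C[Y]$ in any host $J'$, let $u$ extend $v$, and let $u':A_i^*\to J'$ be any homomorphism. Define $p:C[Y]^2+H\to J'$ to be $u'$ on both copies of $A_i^*$, to be $u$ on both copies of the other summands, and to be any homomorphism on $H$.

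Consider the homomorphism that is $p\circ h$ on $A_j^*$ and $u$ on the other summands. It extends $v$, because $h$ fixes $Y$ and $j\neq i$. It sends $k'$ to $u'(k)$. Thus every valuation of $C[Y]$ in a host covers every image of $k$ under a homomorphism from $A_i$.

We have
$$A_\Omega\sim C[Y]+A_{\Omega\setminus\Lambda},\qquad B_\Omega\sim C[Y]+B_{\Omega\setminus\Lambda}.$$
Starting from a valuation of $A_\Omega$ or $B_\Omega$, pass to the right-hand side, pass back, and then absorb $\Phi$. This shows that both $A_\Omega$ and $B_\Omega$ absorb $(A_i,k)$. Hence $(A_i,k)\in\Phi$, contrary to the choice of $k$.

So $j=i$ for every such $k$. Restrict each $h$ to $A_i^*$ and apply $r$ to both copies. The resulting maps show that $r\circ e$ restricts to a simulation from $A_i^*$ to $A_i^*[Y]$. Hence $A_i^*[Y]\sim A_i^*$. By minimality, $Y$ contains all closed nulls of $A_i^*$.

The same argument applies to $C'$. So $\theta$ is a permutation that exchanges the closed nulls of $C$ with those of $C'$. By the proof of Lemma 2, the map $v\mapsto v\circ\theta$ sends valuations of either instance to valuations of the other, and never decreases $\mathrm{cov}^+$. This map has finite order. It is therefore bijective and preserves $\mathrm{cov}^+$. ∎

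### 5.3 Counting Valuations

The last step follows Lovász's idea of obtaining cancellation from multiplicative counts [18].

*Proof of Theorem 3.* Let $I\in[\![A_\Omega]\!]$. By hypothesis every $i$ lies in some balanced $\Lambda$, which gives homomorphisms $B_i\to A_\Lambda\to I$. So $I$ is a host.

For $\Phi(I)\subseteq Z\subseteq I$, let $\chi_Z(C)$ be the number of valuations $v$ of $C$ in $I$ with $\mathrm{cov}(v)\subseteq Z$. Then $\chi_Z(C+C')=\chi_Z(C)\chi_Z(C')$. By Lemma 4, every balanced $\Lambda$ satisfies
$$\prod_{i\in\Lambda}\chi_Z(A_i^*)=\prod_{i\in\Lambda}\chi_Z(B_i^*).\tag{2}$$

We claim that (2) also holds for $\Omega$. If some factor is zero, a balanced set containing its index yields a zero factor on the other side. Otherwise take logarithms. Then (2) is a linear condition on the indicator vector of $\Lambda$, and the hypothesis applies.

By Möbius inversion over $Z$, the instances $A_\Omega^*$ and $B_\Omega^*$ have equally many valuations with $\mathrm{cov}^+=I$. The first has such a valuation. Hence so does the second, and so does $B_\Omega$. Since $B_\Omega$ absorbs $\Phi$, we get $I\in[\![B_\Omega]\!]$. The other inclusion is symmetric. ∎

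## 6 Equivalence and Minimality of Mappings in OCWA\*

### 6.1 Small Counterexamples

To apply Theorem 3 we need a linear dependence between the triggers on a large source and those on its proper subinstances. We obtain one from the encoding argument in Razborov's proof of the switching lemma [19].

Let $S$ be a finite set with a list of subsets, called *witnesses*, each of size at most $b$. For $S'\subseteq S$, let $\varphi(S')$ be $1$ if $S'$ contains a witness and $0$ otherwise. For $F\subseteq S$ put
$$\Delta_F\varphi=\sum_{D\subseteq F}(-1)^{|D|}\varphi(S\setminus D).$$

**Lemma 5.** *At most $(4b)^m$ sets $F$ of size $m\geq 1$ have $\Delta_F\varphi\ne0$.*

*Proof.* Given $F$, evaluate $\varphi(S\setminus D)$ for an unknown $D\subseteq F$ by asking membership questions in rounds. In each round take the first witness with no element known to lie in $D$. If there is none, answer $0$. Otherwise ask about all its elements in $F$ that have not yet been asked about. If none of them is in $D$, answer $1$. Otherwise start a new round.

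The sets $D$ that produce a given run form a subcube on which the answer is constant. This subcube contributes zero to $\Delta_F\varphi$ unless the run asks about all of $F$. So if $\Delta_F\varphi\ne0$, some run asks $m$ questions.

For each question of that run, record the position of the element in the current witness, the answer, and whether the question ends its round. The current witness is determined by the earlier answers. The record can therefore be decoded without knowing $F$, and it determines $F$. There are at most $(4b)^m$ records. ∎

**Theorem 4.** *Suppose the bodies of $M$ and $N$ have $d$ disjuncts in total, each with at most $b\geq 1$ relational atoms. If $M(S)\not\equiv N(S)$, then $M(S')\not\equiv N(S')$ for some $S'\subseteq S$ with at most $64db^4$ atoms. For plain mappings, $b$ atoms suffice.*

*Proof.* We may assume that the mappings agree on all proper subinstances of $S$. Suppose that $n=|S|>64db^4$.

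Let $\Omega$ be the disjoint union of the sets of triggers of $M$ and of $N$ on $S$. Then $|\Omega|\le dn^b$. For $i\in\Omega$, let $\varphi_i(S')$ indicate whether $i$ is a trigger on $S'$. This function has witnesses of size at most $b$. Since
$$\binom n{2b}\ge\Big(\frac n{2b}\Big)^{2b}>dn^b(4b)^{2b},$$
Lemma 5 gives a set $F$ of size $2b$ with $\Delta_F\varphi_i=0$ for all $i$.

For a trigger $i$ of $M$, let $A_i$ be its block and $B_i=\emptyset$. For a trigger of $N$, do the reverse. Let $\Lambda_D$ be the set of triggers on $S\setminus D$. Then $\Lambda_D$ is balanced whenever $D\ne\emptyset$, and
$$\sum_{D\subseteq F}(-1)^{|D|}\mathbf 1_{\Lambda_D}=0.$$
By Theorem 3, $\Lambda_\emptyset=\Omega$ is balanced. This is a contradiction.

For plain mappings each $\varphi_i$ has a single witness, so any $F$ with more than $b$ atoms will do. ∎

Under *combined semantics* [6], a conjunctive query designates some of its variables. The multiplicity of an output tuple is the number of assignments to these variables that extend to a match producing the tuple.

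**Corollary 1.** *Consider two conjunctive queries with arbitrary comparisons and at most $b$ relational atoms each, in which every variable occurs in a relational atom. If they differ under combined semantics on a set-valued database, they differ on a subinstance with at most $128b^4$ atoms. This subinstance satisfies every key that the database satisfies.*

*Proof.* Fix an output tuple whose multiplicities differ, and a minimal subinstance $S$ on which they differ. On subinstances of $S$, the difference $\varphi$ of the multiplicities is a signed sum of at most $2|S|^b$ functions as in Lemma 5. By minimality, $\Delta_F\varphi=\varphi(S)\ne0$ for every non-empty $F$. The count in the proof of Theorem 4, with $d=2$, gives the bound. ∎

### 6.2 Complexity

**Theorem 5.** *Equivalence of mappings under OCWA\* is NEXPTIME-complete. Hardness holds already for deciding $M\equiv M^\circ$, where $M$ is plain, has one closed variable, and has a single binary source relation.*

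*Proof.* *Upper bound.* By Theorem 4 it suffices to test sources of polynomial size. Up to renaming the constants that do not occur in heads, there are exponentially many of these. Each has outputs of at most exponential size. Guess the certificates of Proposition 1 for all of them.

*Lower bound.* We use the following consequence of [2, Theorem 6.1.2]. For every language in NEXPTIME there are a domino system, a polynomial $p$, and a polynomial-time map from inputs $x$ to words $w$ of tiles with this property: for all $s,t\ge2^{p(|x|)}$, the input is in the language if and only if the torus $\mathbb Z_s\times\mathbb Z_t$ has a tiling whose first row starts with $w$.

Add a fresh copy of the tile at each position of $w$, and require each copy but the last to be followed horizontally by the next. The initial condition then becomes the requirement that a certain tile $t_0$ occurs somewhere. Let $T$ be the resulting set of tiles. Split the first $2p(|x|)$ primes into two lists of equal length, and let $s$ and $t$ be their products.

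Let $q(\mathbf x)$ be the disjoint union of directed cycles of these prime lengths, with all variables free. Let $\sigma$ rotate every cycle of the first list by one step, and let $\tau$ do the same for the second list. By the Chinese remainder theorem they generate a group $\mathbb Z_s\times\mathbb Z_t$, which contains all combinations of rotations. This group acts freely on the injective matches of $q$ in any source.

To an orbit $O$ of injective matches we associate a clause system whose variables are the members of $O$. Its clauses are as follows.

- For each $\mathbf a\in O$ and each horizontally forbidden pair $(c,d)$, there is a clause
$$\bigvee_{c'\ne c}(\mathbf a=c')\vee\bigvee_{d'\ne d}(\sigma\mathbf a=d'),$$
labelled $U^h_{c,d}(y,\mathbf a)$.
- For vertically forbidden pairs there are analogous clauses, using $\tau$ and labels $U^v_{c,d}(y,\mathbf a)$.
- There is one clause $\bigvee_{\mathbf a\in O}(\mathbf a=t_0)$, labelled $U_0(y)$.

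This system is satisfiable exactly when the required tiling exists. The instance $B_{\mathbf a}$ of Section 4 mentions only $U_0$ and labels at $\mathbf a$, $\sigma^{-1}\mathbf a$ and $\tau^{-1}\mathbf a$. So $B_{\mathbf a}=\psi(\mathbf a)$ for a single head $\psi$ of polynomial size, with one closed variable $W$.

Let $M$ contain the rule $q\to\psi$. For each pair of distinct variables in $\mathbf x$, let it also contain the rule obtained from this one by identifying the pair and opening $W$.

Suppose that the tiling exists, and let $S$ be any source. By Lemma 1, the sum of the blocks of each orbit of injective matches is equivalent to its open version. The block $B$ of a non-injective match is accompanied by a block $B^\circ$ from one of the additional rules, and $B+B^\circ\equiv B^\circ+B^\circ$. Hence $M(S)\equiv M^\circ(S)$.

Conversely, let $S$ be the body $q$ itself. A directed cycle of prime length maps to another such cycle only if the lengths agree, and then only by a rotation. So the matches of $q$ form one orbit of injective matches, and the additional rules do not fire. By Lemma 1, $M(S)\equiv M^\circ(S)$ implies that the tiling exists. ∎

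**Remark 1.** The counterexample in Theorem 4 is a subinstance of the given one. The upper bound therefore persists when sources must satisfy given constant-free equality-generating dependencies, such as keys.

## 7 Equivalence of Mappings in OCWA$^{LS}$

The *pattern* of an atom is obtained by replacing its open nulls by $*$. A pattern $p'$ *subsumes* a pattern or atom $p$, written $p\preceq p'$, if they have the same relation and agree wherever $p'$ has no $*$.

Under OCWA$^{LS}$, the instance $A$ represents $I$ if there is $h:A\to I$ such that every atom of $I$ is subsumed by $h(p)$ for some pattern $p$ of $A$. We write $\equiv_{LS}$ for the resulting equivalence, and $\mathrm{Max}(A)$ for the set of maximal patterns of $A$.

**Lemma 6.** *$A\equiv_{LS}B$ if and only if there are homomorphisms $f:B\to A$ and $g:A\to B$ that induce mutually inverse bijections between $\mathrm{Max}(B)$ and $\mathrm{Max}(A)$.*

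*Proof.* Sufficiency follows by composing with $f$ and $g$.

For necessity, fill in the stars of each pattern of $A$ with fresh values, more times than $B$ has terms. Add these atoms to $A$ and regard all terms as constants. The result is represented by $A$, and hence by $B$ through some $h$. Each pattern $p$ of $A$ has a filling whose fresh values avoid the range of $h$, so $p\preceq h(p')$ for some $p'\in\mathrm{Max}(B)$. Folding the fillings back onto their original atoms gives $f:B\to A$ with $p\preceq f(p')$. Obtain $g$ symmetrically.

Thus every $p\in\mathrm{Max}(A)$ satisfies $p\preceq f(p')\preceq fg(p'')$ for some $p'\in\mathrm{Max}(B)$ and $p''\in\mathrm{Max}(A)$. We show by downward induction on $t$ that $fg$ permutes the maximal patterns with $t$ stars. Let $p$ have $t$ stars. If $p''$ had more, then by induction $fg(p'')$ would be a pattern of $A$ strictly above $p$. So $p''$ has $t$ stars and $p=f(p')=fg(p'')$. Finiteness completes the step.

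We have also shown $\mathrm{Max}(A)\subseteq f(\mathrm{Max}(B))$. By symmetry, both $f$ and $g$ are bijections on maximal patterns. Replace $g$ by a suitable $g(fg)^j$. ∎

We next decompose instances relative to a context. A *marked instance* is an instance $P$ with a set of patterns over constants and nulls of $P$, each containing a null. An annotated instance is marked by those of its patterns that contain a null.

Fix an annotated instance $K$, and consider marked instances that map homomorphically to $K$. A pattern of $P$ is *live* if it is subsumed neither by another pattern of $P$ nor by a null-free pattern of $K$. Write $P\approx_KP'$ if there are homomorphisms $P\to P'+K$ and $P'\to P+K$ that induce mutually inverse bijections between the live patterns. This is an equivalence relation compatible with sums.

To establish $P\approx_KP'$, it is enough to have such bijections between any two sets of patterns which, together with the null-free patterns of $K$, subsume all patterns of $P$ and of $P'$ respectively. Indeed, the live patterns are then the maximal members of these sets that no null-free pattern of $K$ subsumes. In this form, $\approx_K$ is clearly preserved by transport.

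Call $P$ *reduced* if:

- all its patterns are live;
- every atom is connected, through shared nulls, to a pattern; and
- every homomorphism $P\to P+K$ fixing the nulls of the patterns is an automorphism of $P$.

A *prime* is a non-empty reduced instance whose atoms and patterns are connected through shared nulls.

**Lemma 7.** *The $\approx_K$-classes form a free commutative monoid on the isomorphism types of primes. Each $P$ is equivalent to a sum of primes contained in $P$.*

*Proof.* Delete the patterns that are not live. If $h:P\to P+K$ fixes the nulls of the patterns, then $P$ is equivalent to the part of $h(P)$ connected to them, since the rest maps to $K$. This part lies in $P$, and equals $P$ only if $h$ is an automorphism. Repeating the step gives a reduced subinstance.

If $P\approx_KP'$ are both reduced, the composites of the two homomorphisms are automorphisms. So neither homomorphism sends an atom into $K$, and both are isomorphisms.

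It remains to show that $P+P'$ is reduced exactly when $P$ and $P'$ are. For the forward direction, extend homomorphisms by the identity. For the converse, let $h:P+P'\to P+P'+K$ fix the nulls of the patterns. Its restriction to $P$, followed by a map sending $P'$ to $K$, is an automorphism of $P$. So $h$ itself restricts to that automorphism. The same holds for $P'$. ∎

**Theorem 6.** *Equivalence of conjunctive mappings under OCWA$^{LS}$ is NP-complete.*

*Proof.* Hardness is as in Theorem 1. We show that $M$ and $N$ are equivalent exactly when the following two conditions hold.

**(a)** For each rule $\rho$ of either mapping, $\psi_\rho$ maps to the output of the other mapping on $S_\rho$. Moreover, its null-free patterns are subsumed by patterns of that output.

**(b)** Each $\psi_\rho$ is $\approx_{M(S_\rho)}$-equivalent to a sum, contained in $\psi_\rho$, of non-empty marked instances $Q$. The resulting pairs $(q_\rho,Q)$ for $M$ can be matched bijectively with those for $N$. Here two pairs *match* if, after a bijective renaming of free variables, their bodies are equivalent and their marked instances are isomorphic.

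Both conditions have polynomial certificates, since only polynomially many blocks of each output are used.

By transport, (a) says that for every $S$ the instances $M(S)$ and $N(S)$ map to each other and have the same maximal null-free patterns. By Lemma 6 this is necessary. Given (a), that lemma also shows that $M(S)\equiv_{LS}N(S)$ if and only if $M(S)\approx_{M(S)}N(S)$.

If (b) holds as well, transport shows that both outputs are $\approx_{M(S)}$-equivalent to
$$\sum_{(q,Q)}\ \sum_{\mathbf a\in q(S)}Q(\mathbf a).\tag{3}$$
So the conditions are sufficient.

Conversely, let the mappings be equivalent. Decompose each $\psi_\rho$ into primes, and remove matching pairs for as long as possible. By Lemma 7 we can cancel them, so the sums (3) over the remaining pairs of $M$ and of $N$ are equivalent for every $S$.

Suppose that some pair remains. Choose a remaining $(q(\mathbf x),Q)$ with the largest number $n$ of free variables. Among those, choose it so that $q$ is maximal under containment, up to permuting free variables.

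We duplicate variables, as is usual for counting queries (cf. [1, 5]). Let $S$ be the body of $q$ with a twin $x'$ for each $x\in\mathbf x$, and with all atoms obtained by priming some occurrences. For a set $D$ of twins, let $S_D$ omit the atoms that meet $D$. Since $S$ retracts onto $S_D$, the answers to a conjunctive query on $S_D$ are its answers on $S$ that avoid $D$.

Transport the equivalence for each $S_D$ to the context $M(S)$, and take the alternating sum over $D$ in the free abelian group on primes. Only terms $Q'(\mathbf a)$ in which $\mathbf a$ contains all $n$ twins survive.

For such a term, coming from a pair $(q',Q')$, the tuple $\mathbf a$ is a permutation of $\mathbf x'$. Unpriming shows that $q$ is contained in the correspondingly permuted $q'$. By maximality the two are equivalent. Hence $S$ and the body of $q'$ map to each other by maps that exchange $\mathbf a$ with the free variables of $q'$. It follows that $Q'(\mathbf a)$ is still prime, because a subsumed pattern or a non-automorphism would transport back to one for $Q'$.

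The prime $Q(\mathbf x')$ survives on one side, so an isomorphic prime survives on the other. This gives a further matching pair, a contradiction. ∎

## 8 Discussion and Conclusion

For instances, the additional expressiveness of OCWA\* costs nothing in complexity: implication and equivalence stay in NP [11]. For mappings it does have a cost. Since NP differs from NEXPTIME, Theorems 1, 5 and 6 show unconditionally that equivalence of conjunctive mappings is harder under OCWA\* than under either semantics it subsumes. The cause is the joint redundancy of closed nulls seen in Example 1.

Inclusion–exclusion over small databases was used earlier for aggregate queries by Cohen, Nutt and Sagiv [8], and inclusion–exclusion over disjuncts by Chen and Mengel [5]. Theorem 3 makes such reasoning available for sums of annotated instances, which are neither cancellative nor idempotent. Lemma 5 keeps the databases polynomial in the presence of projection.

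Several cases are not covered. Our lower bounds use constants in heads, and the target schema in Theorem 5 is part of the input. Our upper bounds need sources to be closed under subinstances, so they say nothing about foreign keys. They also need different triggers to create different nulls. Whether equivalence remains decidable for annotated versions of nested dependencies [16], where triggers share nulls, is open.
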